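# Two Cuts Suffice for Max Robust Flow Pseudo-Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCormick, Oriolo and Peis showed that a parametric max flow problem gives a pseudo-approximation for Max Robust Flow on paths, with arbitrary removal costs and fractional deletion. Their proof uses LP duality in path variables, the Goemans–Williamson inequality, and pipage rounding. We prove the full theorem from two min cuts and three explicit attacks. The same proof bounds the additive error by 1/8 of the flow that an optimal robust flow loses. The previous coefficient is at least 1/3 unless every path is a single arc. A network with seven arcs shows that 1/8 is best possible for this algorithm.

## 1 Introduction

Let $G=(V,E)$ be a directed graph, possibly with parallel arcs, with source $s$, sink $t\ne s$, and finite capacities $c_e\ge 0$. We assume that $t$ is reachable from $s$. An *$s$–$t$ cut* is the set of arcs leaving a node set that contains $s$ but not $t$. We write $c(S)=\sum_{e\in S}c_e$, and likewise for other vectors on $E$. The one fact about networks that we need is the Max Flow/Min Cut Theorem [7]: the largest value $\mathrm{val}(x)$ of a feasible $s$–$t$ flow $x$ equals the smallest capacity of an $s$–$t$ cut.

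Suppose that each arc also has a *removal cost* $r_e\ge0$, and that an interdictor has a *budget* $B\ge0$. In *Max Robust Flow* (MRF) we first route flow on paths. The interdictor then deletes arcs, possibly fractionally, and we want as much flow as possible to survive without rerouting.

McCormick, Oriolo and Peis [10] approach MRF through their *Slope Problem*, a max flow problem with parametric capacities. Theorem 3 of [10] bounds the error of any path decomposition of an optimal solution to it. That paper treats several budgeted problems. We take Theorem 3 as its main theorem, since it is the one proved there at length, whereas the Newton iteration bounds are quoted from Radzik. We obtain:

1. A short proof of all three parts of this theorem, with no added assumptions (Sections 2 and 3).
2. From the same proof, an error coefficient of $1/8$, independent of path lengths (Section 3).
3. An instance on which $1/8$ is attained (Section 4).

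## 2 The Slope Problem

The parametric problem of [10] is

$$
(SP)\qquad
\begin{array}{ll}
\max_{x,\lambda\ge0} & \mathrm{val}(x)-B\lambda\\
\text{s.t.} & \text{flow conservation on } V\setminus\{s,t\},\\
& x_e\le\min\{c_e,\lambda r_e\}\quad\forall e\in E.
\end{array}
$$

Throughout, $(\bar x,\bar\lambda)$ is an arbitrary optimal solution, and $L:=\mathrm{val}(\bar x)-B\bar\lambda$. Call $R\subseteq E$ *tight* if some $s$–$t$ cut $S\supseteq R$ satisfies

$$c(S\setminus R)+\bar\lambda\, r(R)=\mathrm{val}(\bar x).$$

The next lemma is the known fact that the slopes at $\bar\lambda$ bracket $B$; see [10, Section 2] and, for unit costs, [3, Lemma 2].

**Lemma 1.** *There is a tight set $R_1$ with $r(R_1)\le B$. If $\bar\lambda>0$, there is also a tight set $R_2$ with $r(R_2)\ge B$.*

*Proof.* By Max Flow/Min Cut, the best objective value in (SP) for fixed $\lambda\ge 0$ is

$$\min_{S\text{ a cut},\ R\subseteq S}\ \big[\,c(S\setminus R)+\lambda\,(r(R)-B)\,\big].$$

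This minimum of finitely many lines takes its maximum $L$ at $\bar\lambda$. Each line attaining the minimum at $\bar\lambda$ therefore has a tight $R$. If all these lines had positive slope, a small increase of $\lambda$ would raise the minimum. If all had negative slope and $\bar\lambda>0$, a small decrease would raise it. □

## 3 Max Robust Flow (MRF)

**The model.** Let $\mathcal P$ be the set of simple $s$–$t$ paths. The feasible path flows and the feasible attacks are

$$Y=\Big\{w\in\mathbb R_{\ge0}^{\mathcal P}\ \Big|\ \sum_{P\ni e}w_P\le c_e\ \ \forall e\in E\Big\},\qquad X=\{\mu\in[0,1]^E\mid r^T\mu\le B\}.$$

For $w\in Y$ put $\mathrm{val}(w)=\sum_P w_P$, and

$$z(w)=\max_{\mu\in X}\sum_{P}w_P\max_{e\in P}\mu_e,\qquad f(w)=\max_{\mu\in X}\sum_{P}w_P\min\{1,\mu(P)\}.$$

Here $z(w)$ is the most flow that the interdictor can destroy, and $f(w)\ge z(w)$ is a relaxation of it. Define

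$$\mathrm{Rval}(w)=\mathrm{val}(w)-z(w),\qquad g(w)=\mathrm{val}(w)-f(w),$$

so that $g\le \mathrm{Rval}$. MRF is the problem of maximizing the *robust value* $\mathrm{Rval}$ over $Y$. A *path decomposition* of $\bar x$ is a $y\in Y$ with $\mathrm{val}(y)=\mathrm{val}(\bar x)$ and $\sum_{P\ni e}y_P\le\bar x_e$ for all $e$; flow on cycles is discarded.

**Complexity and earlier approximations.** Most work assumes $r\equiv1$ and integral deletion. In that setting MRF is polynomial for $B=1$ [2]. It is NP-hard when $B$ is part of the input [6], and also for each fixed $B\ge2$ [9]. Bertsimas, Nasrabadi and Stiller [4] gave a pseudo-approximation for this setting, which [10] extends to the model above.

The proof in [10] has two substantial steps. The first bounds $g$ by $L$: it dualizes the LP defining $f$, eliminates variables, and passes through an auxiliary LP with two flows. The second compares $z$ with $f$: it introduces a multilinear function, bounds it by an inequality of Goemans and Williamson [8], and applies the pipage rounding of Ageev and Sviridenko [1].

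Pairs of cuts that bracket the budget were used for network interdiction by Burch et al. [5]. The work closest to ours in method is by Bertsimas, Nasrabadi and Orlin [3]. For unit costs and integer $B$, they use such a pair to obtain a different guarantee, the ratio $1+\lfloor B/2\rfloor\lceil B/2\rceil/(B+1)$. As we recall their analysis, it also deletes the cheap set and spreads the remaining budget over the expensive one. We claim no novelty for that attack or for Lemma 1.

**Our contribution.** We observe that the theorem does not need a comparison of $z$ with $f$, which is a general max coverage question. It suffices to compare each of them with $\mathrm{val}(w)-L$, and the sets $R_1,R_2$ do this directly. Thus the following lemma replaces both steps of [10]. Its proof, in the Appendix, evaluates three attacks: a convex combination of $R_1$ and $R_2$, a fraction of $R_2$, and all of $R_1$ together with a fraction of $R_2$. It needs no path LP and no rounding.

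**Lemma 2.** *Every $w\in Y$ satisfies (a) $g(w)\le L$, and (b) $\mathrm{Rval}(w)\le L+\frac18 z(w)$.*

The theorem follows in a few lines, also in the Appendix. Parts (i)–(iii) are Theorem 3 of [10], and part (iv) is the improved bound.

**Theorem 1.** *Let $(\bar x,\bar\lambda)$ be optimal for (SP), let $y$ be any path decomposition of $\bar x$, and let $y^*\in Y$ maximize $\mathrm{Rval}$. Put $k=\max_{P\in\mathcal P}|P|$ and $\rho=1-(1-\frac1k)^k$. Then:*

*(i)* $\mathrm{Rval}(y)\ge \mathrm{val}(\bar x)-B\bar\lambda$;

*(ii)* $g(y^*)\le \mathrm{val}(\bar x)-B\bar\lambda$;

*(iii)* $\mathrm{Rval}(y^*)-\mathrm{Rval}(y)\le\frac{1-\rho}{\rho}\,\big(\mathrm{val}(y^*)-\mathrm{Rval}(y^*)\big)$;

*(iv)* $\mathrm{Rval}(y^*)-\mathrm{Rval}(y)\le\frac18\,\big(\mathrm{val}(y^*)-\mathrm{Rval}(y^*)\big)$.

**Note.** Suppose that $\mathrm{Rval}(y^*)\ge\beta\,\mathrm{val}(y^*)$ with $\beta\in(0,1]$. Then (iv) gives

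$$\mathrm{Rval}(y)\ge\Big(1-\frac{1-\beta}{8\beta}\Big)\mathrm{Rval}(y^*).$$

For $\beta\ge\frac12$ this factor is at least $7/8$, compared with the $0.58197$ stated in [10].

## 4 Extensions

**Integral interdiction:** Let $r\equiv1$ and let $B$ be an integer. Then $X$ has integral vertices. The destroyed flow is convex in $\mu$, so $z(w)$ is attained by deleting at most $B$ whole arcs (compare [10, Lemma 3]). Hence Theorem 1, including (iv), also holds in the integral model of [2, 4].

**Tightness:** The constant in (iv) cannot be lowered, even for $r\equiv1$ and $B=2$. We use a network of the same shape as [3, Figure 1]. It has four arcs from $s$ to a node $v$, with capacities $6,2,2,2$, and three arcs from $v$ to $t$, each with capacity $4$.

The two cuts bound the objective of (SP) by $\min\{\lambda+6,3\lambda\}-2\lambda\le3$. This is attained by $\bar\lambda=3$ and $\bar x=(3,2,2,2;\,3,3,3)$. Deleting two arcs into $t$ leaves $3$ units of any path decomposition $y$, so $\mathrm{Rval}(y)=3$ by (i).

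Let $y^*$ saturate each arc $e$ out of $s$ and split its flow equally among the arcs into $t$, so that $\mathrm{val}(y^*)=12$. Deleting two arcs on the same side of $v$ destroys at most $8$ units, and $8$ is attained. Deleting an arc $e$ out of $s$ and an arc into $t$ destroys $c_e+4-c_e/3\le8$ units. So $z(y^*)=8$ and $\mathrm{Rval}(y^*)=4$. This is optimal, because deleting two arcs into $t$ leaves at most $4$ units of any flow. Both sides of (iv) equal $1$.

## References

1. A.A. Ageev and M.I. Sviridenko (1999). Approximation algorithms for maximum coverage and max cut with given sizes of parts. *IPCO 1999, LNCS* **1610**, 17–30.
2. Y.P. Aneja, R. Chandrasekaran, and K.P.K. Nair (2001). Maximizing residual flow under an arc destruction. *Networks*, **38**, 194–198.
3. D. Bertsimas, E. Nasrabadi, and J.B. Orlin (2016). On the power of randomization in network interdiction. *Operations Research Letters*, **44**, 114–120. Numbering as in arXiv:1312.3478.
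4. D. Bertsimas, E. Nasrabadi, and S. Stiller (2013). Robust and adaptive network flows. *Operations Research*, **61**, 1218–1242.
5. C. Burch, R. Carr, S. Krumke, M. Marathe, C. Phillips, and E. Sundberg (2003). A decomposition-based pseudoapproximation algorithm for network flow inhibition. In *Network Interdiction and Stochastic Integer Programming*, 51–68.
6. Y. Disser and J. Matuschke (2020). The complexity of computing a robust flow. *Operations Research Letters*, **48**, 18–23.
7. L.R. Ford and D.R. Fulkerson (1962). *Flows in Networks*. Princeton University Press.
8. M.X. Goemans and D.P. Williamson (1994). New 3/4-approximation algorithms for the maximum satisfiability problem. *SIAM J. Discrete Math.*, **7**, 656–666.
9. J. Matuschke (2025). Stronger hardness for maximum robust flow and randomized network interdiction. arXiv:2511.06505.
10. S.T. McCormick, G. Oriolo, and B. Peis. Discrete Newton algorithms for budgeted network problems. Manuscript.

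## Appendix

### Proofs of Section 3

**Proof of Lemma 2**

Put $\Delta=\mathrm{Rval}(w)-L$. If $\Delta\le0$, both claims hold because $g\le\mathrm{Rval}$ and $z\ge0$. So assume $\Delta>0$. With $a=\mathrm{val}(w)-\mathrm{val}(\bar x)$, the definitions give

$$z(w)+\Delta=\mathrm{val}(w)-L=a+\bar\lambda B.\tag{1}$$

For $R\subseteq E$, let $h(R)$ be the total $w$-flow on paths that meet $R$. If $R$ is tight with cut $S$, then every path avoiding $R$ uses an arc of $S\setminus R$. Hence

$$h(R)\ge \mathrm{val}(w)-c(S\setminus R)=a+\bar\lambda\,r(R)\qquad\text{for tight }R.\tag{2}$$

Take $R_1$ from Lemma 1 and put $b_1=r(R_1)$. Deleting $R_1$ is feasible, so $z(w)\ge a+\bar\lambda b_1$. By (1), $\bar\lambda(B-b_1)\ge\Delta>0$. Thus $\bar\lambda>0$, so $R_2$ exists, and $b_2=r(R_2)$ satisfies $0\le b_1<B\le b_2$.

*(a)* Choose $\theta_1,\theta_2\ge0$ with $\theta_1+\theta_2=1$ and $\theta_1b_1+\theta_2b_2=B$. Then $\mu=\theta_1\mathbf 1_{R_1}+\theta_2\mathbf 1_{R_2}$ lies in $X$. For each path $P$, the sum of those $\theta_i$ for which $P$ meets $R_i$ is at most $\min\{1,\mu(P)\}$. So (2) and (1) give

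$$f(w)\ge\theta_1h(R_1)+\theta_2h(R_2)\ge a+\bar\lambda B=\mathrm{val}(w)-L,$$

which is (a).

*(b)* First delete the fraction $q=B/b_2\in(0,1]$ of every arc of $R_2$. This costs $B$, so $z(w)\ge q\,h(R_2)\ge qa+\bar\lambda B$. By (1),

$$\Delta\le(1-q)\,a.\tag{3}$$

In particular $q<1$.

Alternatively, delete all of $R_1$ and the fraction $\tau=(B-b_1)/b_2\in(0,1)$ of every arc of $R_2\setminus R_1$. This costs at most $b_1+\tau b_2=B$. A path meeting $R_1$ loses all its flow, and a path meeting $R_2$ loses at least the fraction $\tau$. So

$$z(w)\ge(1-\tau)h(R_1)+\tau h(R_2)\ge a+\bar\lambda(B-\tau b_1).$$

By (1) and $b_1(B-b_1)\le B^2/4$,

$$\Delta\le\bar\lambda\,\frac{b_1(B-b_1)}{b_2}\le\frac q4\,\bar\lambda B.\tag{4}$$

Substituting (3) and (4) into (1) yields

$$z(w)+\Delta\ \ge\ \Big(\frac1{1-q}+\frac4q\Big)\Delta\ =\ \Big(9+\frac{(3q-2)^2}{q(1-q)}\Big)\Delta\ \ge\ 9\Delta .$$

Thus $\Delta\le z(w)/8$, which is (b). □

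**Proof of Theorem 1**

Part (i) is the same direct estimate as in [10]. For every $\mu\in X$,

$$\sum_Py_P\max_{e\in P}\mu_e\ \le\ \sum_P y_P\,\mu(P)\ \le\ \sum_e\mu_e\bar x_e\ \le\ \bar\lambda\sum_e\mu_er_e\ \le\ \bar\lambda B,$$

and so $\mathrm{Rval}(y)\ge L$.

Part (ii) is Lemma 2(a) with $w=y^*$. Part (iv) follows from (i) and Lemma 2(b), since $z(y^*)=\mathrm{val}(y^*)-\mathrm{Rval}(y^*)$.

For (iii), first let $k\ge2$. Bernoulli's inequality gives $(1-\frac1k)^{k/2}\ge\frac12$. Hence $\rho\le\frac34$ and $\frac{1-\rho}{\rho}\ge\frac13$, so (iv) implies (iii). If $k=1$, then $\rho=1$ and every path is a single arc, so $f=z$. Now (ii) and (i) give $\mathrm{Rval}(y^*)=g(y^*)\le L\le\mathrm{Rval}(y)$, which is (iii). □
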